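# Sharp feasibility tolerance exponents for the inexact accelerated proximal gradient method on bounded spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the subproblems of the accelerated proximal gradient (APG) method for a convex semidefinite program are solved through their duals, the iterates are positive semidefinite but violate the equality constraints. Jiang, Sun and Toh showed, under regularity assumptions, that residuals of order $k^{-\alpha}$ with $\alpha>3$ preserve the $O(1/k^2)$ rate. We ask whether 3 is the right exponent.

For a bounded feasible set and a fixed proximal metric that strictly dominates the curvature of the objective, we prove that the worst-case threshold is $3\cdot 2^d$. Here $d$ is the singularity degree of the constraints, and problems whose solutions are nondegenerate count as $d=-1$. The error is measured through a nearby feasible point. For $d\ge1$ we also require a one-sided bound on the subproblem duality gap, without which no positive tolerance ensures convergence.

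Below the threshold, with $\beta=2^{-d}\alpha$, the error is $O(k^{1-\beta})$ for $2<\beta<3$ and $O(k^{-\beta/2})$ for $0<\beta\le2$. We show that both exponents are optimal, using fixed problems with nonquadratic objectives and specially chosen admissible residuals. Under Slater's condition we also remove a boundedness hypothesis left open by Jiang, Sun and Toh.

**Keywords:** Inexact accelerated proximal gradient method, Convex SDP, Singularity degree, Constraint nondegeneracy, Lower bounds

## 1 Introduction

Let $\mathcal S^n$ denote the real symmetric matrices of order $n$, with the trace inner product and its norm $\|\cdot\|$. This paper concerns the problem

$$(P)\qquad f_*=\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\succeq0:\mathcal A(x)=b\},$$

where $f$ is convex and differentiable on $\mathcal S^n$ and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear and surjective.

Each step of the APG method of Beck and Teboulle [4] requires a projection onto $\Omega$. Jiang, Sun and Toh [8] compute it by approximately maximizing the dual of the projection problem. The resulting point $x_k$ is positive semidefinite and exactly complementary to a dual slack, so its only error is the residual $r_k=\mathcal A(x_k)-b$. Their analysis assumes $\sum k^2\|r_k\|<\infty$, and their code uses a tolerance of order $k^{-3.1}$. This is much smaller than the error $k^{-2}$ that one hopes to reach. How infeasible can the iterates really be, and which property of $\Omega$ decides this?

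The answer involves two standard notions. A facial reduction step replaces a face $\mathcal F$, initially $\mathcal S^n_+$, by $\mathcal F\cap(\mathcal A^*p)^\perp$, where $\langle b,p\rangle=0$ and $\langle\mathcal A^*p,\cdot\rangle\ge0$ on $\mathcal F$. The *singularity degree* [11, 7] is the least number of steps after which $\Omega$ meets the relative interior of $\mathcal F$. It is zero exactly when Slater's condition holds. A feasible $x$ is *nondegenerate* [1] if $(\mathcal A^*p)x=0$ implies $p=0$.

We say that $(P)$ has **type $d\ge0$** if its singularity degree is at most $d$, and **type $-1$** if all its optimal solutions are nondegenerate. Since the iterates are infeasible, we measure their quality by

$$\operatorname{err}(x)=\min_{\tilde x\in\Omega}\{f(\tilde x)-f_*+\|\tilde x-x\|^2\}.$$

Our main results, Theorems 2.1 and 3.1, assume that $\Omega$ is bounded and that the metric satisfies (2) below. For $d\ge1$ they also involve the duality gap bound (4). If $\|r_k\|=O(k^{-\alpha})$ on a problem of type $d$, and $\beta=2^{-d}\alpha$, then $\operatorname{err}(x_k)=O(R_\beta(k))$, where

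$$R_\beta(k)=\begin{cases}k^{-\beta/2},&0<\beta\le2,\\ k^{1-\beta},&2<\beta<3,\\ k^{-2}\log k,&\beta=3,\\ k^{-2},&\beta>3.\end{cases}\tag{1}$$

For every $d\ge-1$ and every $\beta\le3$, the power of $k$ in (1) cannot be improved. The threshold for the $O(1/k^2)$ rate is therefore $\alpha=3\cdot2^d$. In the worst case, the exponent of [8] is exactly right under Slater's condition and too small without it. For correlation matrices, the main application in [8], it is twice what is needed.

Sufficient conditions for inexact acceleration have been studied extensively. Summable error conditions appear in [10, 12, 2], relative error rules in [5], and total complexity bounds in [9]. Closest to our setting are Yang and Lin [13], who analyze infeasible iterates through nearby feasible "shadow points". We use that device, and we absorb errors into a spare quadratic term as in [5]. Given suitable shadow points, the cases $\beta\ge2$ of (1) follow from the usual energy argument. That argument gives no convergence for $\beta\le1$, whereas (1) gives convergence for every $\beta>0$.

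On the negative side, Devolder, Glineur and Nesterov [6] proved that fast methods must accumulate the errors of an inexact oracle. Barré, Taylor and Bach [3] computed worst cases for inexact proximal steps by performance estimation. In those models the errors may be arbitrary within a given size, and the bad instance may depend on the number of iterations. Here the only permitted error is a perturbation of $b$, the constraints depend only on $d$, and one objective is bad at every large $k$. To our knowledge these lower bounds, and the regime $\beta<2$ of (1), are new.

Section 2 proves the upper bounds. It also settles, under Slater's condition, the boundedness question of [8, Remark 3.1]. Section 3 constructs the lower bounds, and Section 4 gives two examples.

## 2 An inexact APG method with infeasible iterates

Except in Section 2.1, we assume that $\Omega$ is nonempty and bounded. We fix a self-adjoint positive definite operator $\mathcal H$ and a number $\gamma\in(0,1)$ such that

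$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\gamma2\|x-y\|_{\mathcal H}^2\qquad\forall\,x,y\in\mathcal S^n.\tag{2}$$

Any positive definite majorant of the curvature of $f$ satisfies (2) after multiplication by a constant larger than one.

> **Algorithm 1.** Choose $y_1=x_0$ and set $t_0=0$, $t_1=1$. For $k=1,2,\dots$:
>
> **Step 1.** Find $(x_k,p_k,z_k)$ with
> $$g_k:=\nabla f(y_k)+\mathcal H(x_k-y_k)=\mathcal A^*p_k+z_k,\qquad x_k,z_k\succeq0,\qquad x_kz_k=0.\tag{3}$$
>
> **Step 2.** Set $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$ and $\theta_k=(t_k-1)/t_{k+1}$.
>
> **Step 3.** Set $y_{k+1}=x_k+\theta_k(x_k-x_{k-1})$.

Every $p_k\in\mathbb R^m$ determines a unique pair $(x_k,z_k)$ satisfying (3), and the step is exact when $r_k=0$. The subproblem objective at $x_k$ exceeds the dual objective at $p_k$ by

$$\pi_k=\langle p_k,r_k\rangle .$$

Recall that $t_k\asymp k$, $t_k^2=t_{k-1}^2+t_k$, $0\le\theta_k<1$ and $1-\theta_k=O(1/k)$. In this section $C$ denotes a constant independent of $k$, and $x_*$ is an optimal solution.

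**Lemma 2.1.** *If $r_k\to0$, then $\{x_k\}$, $\{y_k\}$ and $\{g_k\}$ are bounded. Under Slater's condition, so are $\{p_k\}$ and $\{z_k\}$.*

*Proof.* Since $\Omega$ is bounded, no nonzero $x\succeq0$ has $\mathcal A(x)=0$. Hence $\|x\|\le C\|\mathcal A(x)\|$ on $\mathcal S^n_+$, which gives the first assertion.

Under Slater's condition there are $\varrho>0$ and a bounded family $x^s\succeq0$ with $\mathcal A(x^s)=b+s$ for $\|s\|\le\varrho$. By (3),
$$\langle p_k,s-r_k\rangle\le\langle g_k,x^s-x_k\rangle\le C.$$
Maximizing over $s$ gives $(\varrho-\|r_k\|)\|p_k\|\le C$. Finally, $z_k=g_k-\mathcal A^*p_k$. $\square$

**Lemma 2.2.** *Suppose that $r_k\to0$ and that, for some $\beta>0$, points $\tilde x_k\in\Omega$ satisfy*
$$\|\tilde x_k-x_k\|^2+\langle z_k,\tilde x_k\rangle=O(k^{-\beta}).$$
*Then $F_k:=f(\tilde x_k)-f_*=O(R_\beta(k))$.*

*Proof.* Put $a_k=x_k-y_k$, $v_k=x_k-x_{k-1}$ and $e_k=\tilde x_k-x_k$. For $x\in\Omega$, convexity, (2) and (3) give

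$$f(\tilde x_k)-f(x)\le\langle z_k,\tilde x_k\rangle-\langle a_k,\tilde x_k-x\rangle_{\mathcal H}+\tfrac\gamma2\|a_k+e_k\|_{\mathcal H}^2 .$$

We used $\mathcal A(\tilde x_k-x)=0$ and $\langle z_k,x\rangle\ge0$. For the rest of the proof, inner products and norms are those of $\mathcal H$.

Take $x=\tilde x_{k-1}$ (for $k\ge2$) and $x=x_*$, and apply Young's inequality to the products of $a_k$ with $e_k$ and $e_{k-1}$. With $\gamma'=(1+\gamma)/2$ and some $0\le\epsilon_k=O(k^{-\beta})$, we obtain

$$F_k-F_{k-1}\le-\langle a_k,v_k\rangle+\tfrac{\gamma'}2\|a_k\|^2+\epsilon_k,\tag{A}$$

$$F_k\le-\langle a_k,x_k-x_*\rangle+\tfrac{\gamma'}2\|a_k\|^2+\epsilon_k.\tag{B}$$

*Case $\beta\ge2$.* Let $\bar x_0=x_0$ and $\bar x_k=t_kx_k-(t_k-1)x_{k-1}$, so that $\bar x_k-\bar x_{k-1}=t_ka_k$. Adding $t_{k-1}^2$ times (A) to $t_k$ times (B) yields

$$t_k^2F_k+\tfrac12\|\bar x_k-x_*\|^2\le t_{k-1}^2F_{k-1}+\tfrac12\|\bar x_{k-1}-x_*\|^2+t_k^2\epsilon_k .$$

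Thus $F_k\le Ck^{-2}\big(1+\sum_{j\le k}j^{2-\beta}\big)$, as required.

*Case $\beta<2$.* Let $W_k=F_k+\frac12\|v_k\|^2$ and $c=(1-\gamma')/2$. Since $v_k=\theta_{k-1}v_{k-1}+a_k$, inequality (A) gives

$$W_k\le W_{k-1}-c\|a_k\|^2+\epsilon_k .$$

We add the cross term familiar from damped second-order dynamics, $P_k=\langle v_k,x_k-x_*\rangle$. It is bounded by Lemma 2.1, and

$$P_k=\|v_k\|^2+\theta_{k-1}P_{k-1}+\langle a_k,x_{k-1}-x_*\rangle .$$

Boundedness and (B) also give $F_k\le C\|a_k\|+\epsilon_k$. Therefore

$$W_k\le P_k-P_{k-1}+C(\|a_k\|+1/k)+\epsilon_k .$$

Set $\mu_k=k^{-\beta/2}$ and $L_k=W_k-\mu_kP_k$. We have $1/k\le\mu_k$, $\epsilon_k=O(\mu_k^2)$ and $\mu_{k-1}-\mu_k=o(\mu_k^2)$. Hence

$$L_k-L_{k-1}\le-c\|a_k\|^2+C\mu_k\|a_k\|-\mu_kW_k+C\mu_k^2\le-\mu_kL_k+C'\mu_k^2 .$$

Choose $k_0$ with $\mu_{k-1}-\mu_k\le\mu_k^2/2$ for $k>k_0$, and choose $D\ge2C'$ with $L_{k_0}\le D\mu_{k_0}$. If $k>k_0$ and $L_{k-1}\le D\mu_{k-1}$, then

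$$(1+\mu_k)L_k\le D\mu_k+(D/2+C')\mu_k^2\le D\mu_k(1+\mu_k).$$

By induction $L_k\le D\mu_k$ for $k\ge k_0$, and so $F_k\le W_k=O(\mu_k)$. $\square$

At a nondegenerate point, feasibility can be restored by a congruence. This will disturb complementarity only to second order.

**Lemma 2.3.** *Suppose that $(P)$ has type $-1$. Then Slater's condition holds. Moreover, for every $x\succeq0$ in some neighborhood of the solution set, there is $E\in\mathcal S^n$ with*
$$\|E\|\le C\|\mathcal A(x)-b\|,\qquad (I+E)x(I+E)\in\Omega.$$

*Proof.* If Slater's condition fails, some $p\ne0$ has $\mathcal A^*p\succeq0$ and $\langle b,p\rangle=0$. Then $(\mathcal A^*p)x_*=0$, contradicting nondegeneracy.

Now consider the equation $\mathcal A\big((I+\mathcal A^*\lambda)x(I+\mathcal A^*\lambda)\big)=b$. At $(\lambda,x)=(0,x_*)$, its derivative in $\lambda$ is symmetric, with quadratic form $2\|(\mathcal A^*\lambda)x_*^{1/2}\|^2$. This form is positive definite. The implicit function theorem gives a smooth local solution $\lambda(x)$, which vanishes when $\mathcal A(x)=b$. Take $E=\mathcal A^*\lambda(x)$, and cover the compact solution set by finitely many such neighborhoods. $\square$

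We also need Sturm's error bound [11]; see [7] for this formulation. If the singularity degree is at most $d$, then on each bounded subset of $\mathcal S^n_+$,
$$\operatorname{dist}(x,\Omega)\le C\|\mathcal A(x)-b\|^{2^{-d}}.$$

**Theorem 2.1.** *Let $\Omega$ be nonempty and bounded, let (2) hold, and let $(P)$ have type $d\ge-1$. Suppose that $\|r_k\|=O(k^{-\alpha})$ with $\alpha>0$, and put $\beta=2^{-d}\alpha$. If $d\ge1$, suppose also that*

$$\max\{\pi_k,0\}=O(k^{-\beta}).\tag{4}$$

*Then $\operatorname{err}(x_k)=O(R_\beta(k))$. For $d\ge0$, the same bound holds for $|f(x_k)-f_*|$.*

*Proof.* First let $d\ge0$. When $d=0$, condition (4) follows from Lemma 2.1. Let $\tilde x_k$ be the projection of $x_k$ onto $\Omega$. Sturm's bound gives $\|\tilde x_k-x_k\|=O(k^{-\beta})$. By (3),

$$0\le\langle z_k,\tilde x_k\rangle=\langle g_k,\tilde x_k-x_k\rangle+\pi_k\le Ck^{-\beta}.$$

Lemma 2.2 applies. Both conclusions follow, since $k^{-\beta}=O(R_\beta(k))$ and $f$ is Lipschitz on bounded sets.

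Now let $d=-1$. By Lemma 2.3 the problem also has type $0$. The case just proved gives $\operatorname{err}(x_k)\to0$, so $x_k$ approaches the solution set. For large $k$, take $\tilde x_k=(I+E_k)x_k(I+E_k)$ from Lemma 2.3. Then $\|\tilde x_k-x_k\|=O(\|r_k\|)$. Since $z_kx_k=0$ and $z_k$ is bounded,

$$\langle z_k,\tilde x_k\rangle=\langle z_k,E_kx_kE_k\rangle=O(\|r_k\|^2).$$

Lemma 2.2 applies with $\beta=2\alpha$. $\square$

### 2.1 Boundedness of $\{p_k\}$ for unbounded feasible sets

The rate in [8] depends on the boundedness of $\{p_k\}$. That is derived there from primal and dual Slater conditions together with an upper bound on $\{f(x_k)\}$, which [8, Remark 3.1] leaves unproved. We show that the primal Slater condition suffices.

In this subsection only, $\Omega$ may be unbounded, (2) is not assumed, and we use the more general conditions of [8]. Let $\mathcal H_1\succeq\mathcal H_2\succeq\cdots\succ0$ have norms $\|\cdot\|_k$, and put
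$$q_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\tfrac12\|x-y_k\|_k^2.$$
In place of (3), assume $x_k,z_k\succeq0$ and

$$\begin{gathered}f(x_k)-q_k(x_k)\le\frac{\xi_k}{2t_k^2},\qquad\langle x_k,z_k\rangle\le\frac{\xi_k}{2t_k^2},\qquad\|r_k\|\le\frac{\mu_k}{t_k^2},\\ \delta_k:=\nabla q_k(x_k)-\mathcal A^*p_k-z_k,\qquad\|\mathcal H_k^{-1/2}\delta_k\|\le\frac{\epsilon_k}{\sqrt2\,t_k},\end{gathered}\tag{5}$$

where $\xi_k,\mu_k,\epsilon_k$ are nonnegative and summable.

**Proposition 2.1.** *Suppose that $(P)$ has a solution, and that Slater's condition and (5) hold. Then $\{p_k\}$ is bounded and $|f(x_k)-f_*|=O(1/k^2)$.*

*Proof.* Let $p_*$ be an optimal multiplier. Then $\ell(x)=f(x)-f_*-\langle p_*,\mathcal A(x)-b\rangle$ is nonnegative on $\mathcal S^n_+$. Put
$$E_0=\tfrac12\|x_0-x_*\|_1^2,\qquad E_k=t_k^2\ell(x_k)+\tfrac12\|\bar x_k-x_*\|_k^2,\qquad M_k=1+\max_{j\le k}E_j,$$
with $\bar x_k$ as in Lemma 2.2. Rewritten in terms of $\ell$, Lemmas 3.1 and 3.2 of [8] state that, for $x\succeq0$ and $k\ge2$,

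$$\ell(x)-\ell(x_k)\ge\tfrac12\|x_k-x\|_k^2-\tfrac12\|y_k-x\|_k^2+\langle\delta_k+\mathcal A^*(p_k-p_*),x-x_k\rangle-\xi_k/t_k^2,$$

$$E_k\le E_{k-1}+\epsilon_k\sqrt{E_k}+\xi_k+\langle p_k-p_*,\,t_k^2r_k-t_{k-1}^2r_{k-1}\rangle .$$

The point $y_k$ is a convex combination of $\bar x_0,\dots,\bar x_{k-1}$, so $\|y_k-x_*\|_k^2\le2M_{k-1}$. Insert the points $x^s$ from the proof of Lemma 2.1 into the first inequality. Absorb the $\delta_k$ term into $\frac12\|x_k-x^s\|_k^2$ and maximize over $s$. This gives

$$(\varrho-\|r_k\|)\|p_k-p_*\|\le CM_{k-1}.$$

For large $k$, the second inequality now yields $M_k\le M_{k-1}+c_kM_k$, where $c_k=\epsilon_k+\xi_k+C(\mu_k+\mu_{k-1})$ is summable. Hence $M_k$ is bounded, and so is $p_k$. Finally, $t_k^2|f(x_k)-f_*|\le E_k+\|p_*\|\mu_k$. $\square$

## 3 Lower bounds

We make two coordinates $u\in\mathbb R^2$ of the iterate spiral slowly towards the optimum. The objective carries a fine ripple, too weak to destroy convexity, whose phase depends on two further coordinates $s\in\mathbb R^2$. The residuals control $s$, and through it they restore the energy that the method dissipates. We write $|\cdot|$ for the Euclidean norm.

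**Lemma 3.1.** *Let $q\ge1$ and $C_0>0$. There are $B,\rho_1,c>0$ and a convex function $\phi:\mathbb R^2\times\mathbb R^2\to\mathbb R$ with the following properties, where $\psi(u)=B|u|^{2q+1}$.*

*(a) The gradient $\nabla\phi$ is $\frac14$-Lipschitz and onto, $\phi(0)=0$, and $\phi(u,s)\ge c\min\{|u|^2,|u|^{2q+2}\}$.*

*(b) If $0<|u|\le\rho_1$ and $|e|\le C_0|u|^{3q+1}$, there is $s$ with $\lambda_j:=s_j/\psi(u)\in[0.01,0.02]$ for $j=1,2$ such that*

$$\nabla_u\phi(u,s)=|u|^{2q}u+e,\qquad\left|\frac{\partial_{s_j}\phi(u,s)}{\psi(u)}+\frac{1-\lambda_j}{8}\right|\le10^{-3}.$$

*Proof.* Write $\rho=|u|$. We shall choose constants $M$, then $A$, then $B$, and finally a small $\rho_0$.

*The base function.* For $\rho\le\rho_0$ let $H(\rho)=\rho^{2q+2}/(2q+2)$ and $\Psi(\rho)=B\rho^{2q+1}$. Beyond $\rho_0$, continue $H$ by its second-order Taylor polynomial and $\Psi$ by its tangent line. Let $\Phi(t)=t_+^2/16$ for $t\le1$, continued by its tangent line. Define the convex functions

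$$\phi_j^0(u,s_j)=\tfrac12H(|u|)+\Phi\big(\Psi(|u|)-s_j\big)+\tfrac1{32}(|s_j|-1)_+^2,\qquad j=1,2.$$

For fixed $B$, the gradient of $\phi_1^0+\phi_2^0$ has Lipschitz constant at most $3/16+o(1)$ as $\rho_0\to0$.

Consider the region $G_j=\{0<\rho<\rho_0,\ 0<s_j<\psi(u)/2\}$. There, for small $\rho_0$, the second derivative of $\phi^0_j$ in a direction $(v,\varsigma)$ is at least

$$\tfrac12\rho^{2q}|v|^2+\tfrac18\big(\langle\nabla\psi,v\rangle-\varsigma\big)^2\ \ge\ \tfrac14\rho^{2q}|v|^2+\tfrac1{16}\varsigma^2,\tag{6}$$

because $|\nabla\psi|^2=O(B^2\rho^{4q})$.

*The ripple.* Let $\Theta(u)=u/\rho^{q+1}$. Its Jacobian is symmetric with eigenvalues $\rho^{-q-1}$ and $-q\rho^{-q-1}$, so $\|(D\Theta)^{-1}\|=\rho^{q+1}$. Fix smooth cutoffs $\vartheta_0,\vartheta_1$ with values in $[0,1]$ such that:

- $\vartheta_0=1$ on $[0,\frac12]$ and $\vartheta_0=0$ on $[\frac34,\infty)$;
- $\vartheta_1=1$ on $[0.01,0.02]$ and $\vartheta_1$ has compact support in $(0,\frac12)$.

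With $\lambda_j=s_j/\psi(u)$, put

$$b_j(u,s_j)=A\rho^{4q+2}\,\vartheta_0(\rho/\rho_0)\,\vartheta_1(\lambda_j)\,\sin\!\Big(\frac{\Theta_j(u)}M+200\pi\lambda_j\Big),\qquad b_j(0,s_j)=0 .$$

This function vanishes outside $G_j$. To bound its Hessian, assume $M\rho_0^q\le1$ and set

$$N=\frac{|v|}{M\rho^{q+1}}+\frac{|\varsigma|}{B\rho^{2q+1}}\ \ge\ \frac{|v|}\rho .$$

On $G_j$, the derivatives of order $i=1,2$ in the direction $(v,\varsigma)$ of $\Theta_j/M$ and of $\lambda_j$ are $O(N^i)$. Those of $\rho^{4q+2}\vartheta_0(\rho/\rho_0)$ are $O(\rho^{4q+2}N^i)$. All implied constants depend only on $q$. Hence, for some $C_1=C_1(q)$,

$$\big|D^2b_j[(v,\varsigma),(v,\varsigma)]\big|\le C_1A\Big(\frac{\rho^{2q}|v|^2}{M^2}+\frac{\varsigma^2}{B^2}\Big).$$

Take $M=8C_0C_1$ and $A=2C_0M$. Then take $B$ so large that $C_1A/B^2\le1/32$ and $200\pi A/B^2\le10^{-3}$. The last bound is then at most
$$\tfrac14\rho^{2q}|v|^2+\tfrac1{32}\varsigma^2.\tag{7}$$
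Both $b_j$ and $\nabla b_j$ tend to zero uniformly as $u\to0$, so $b_j$ is $C^1$ with a Lipschitz gradient on the whole space.

Set $\phi=\sum_{j=1}^2(\phi_j^0+b_j)$. By (6) and (7), its Hessian is positive semidefinite almost everywhere, so $\phi$ is convex. The Lipschitz constant of its gradient is at most $7/32+o(1)\le1/4$. For small $\rho_0$ we have $|b_1|+|b_2|\le H/2$, and therefore

$$\phi\ge\tfrac12H(|u|)+\tfrac1{32}\textstyle\sum_j(|s_j|-1)_+^2 .$$

This gives the lower bound in (a). It also shows that $\phi$ is superlinear, so $\nabla\phi$ is onto.

*Proof of (b).* Let $\rho\le\rho_0/2$ and $\lambda\in[0.01,0.02]^2$. The estimate for $\partial_{s_j}\phi$ follows from $|\partial_{s_j}b_j|\le200\pi AB^{-2}\psi(u)$. With $T_j(\lambda)=\cos(\Theta_j(u)/M+200\pi\lambda_j)$, we have

$$\nabla_u\phi=\rho^{2q}u+\frac AM\rho^{4q+2}\,D\Theta(u)\,T(\lambda)+O(\rho^{4q+1}).$$

The desired equation therefore reads

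$$T(\lambda)+O(\rho^q)=\frac MA\rho^{-4q-2}(D\Theta)^{-1}e,$$

where the remainder is continuous in $\lambda$ and uniformly small. The right side has norm at most $MC_0/A=1/2$.

Each $T_j$ depends only on $\lambda_j$ and takes both values $\pm1$ on $[0.01,0.02]$. For small $\rho$, the Poincaré–Miranda theorem gives a solution in the rectangle bounded by these values of $\lambda_1$ and $\lambda_2$. $\square$

For a sequence $(v_k)_{k\ge0}$, write $\hat v_1=v_0$ and $\hat v_{k+1}=v_k+\theta_k(v_k-v_{k-1})$. The hatted sequence can be prescribed arbitrarily, since

$$v_0=\hat v_1,\qquad v_k=\frac{\hat v_{k+1}+\theta_kv_{k-1}}{1+\theta_k}.\tag{8}$$

**Lemma 3.2.** *Let $0<\sigma\le\tau\le\frac12$ and $q=\tau/\sigma$. There are a convex function $\phi$ satisfying Lemma 3.1(a) and sequences $\xi_k=(u_k,s_k)$ and $w_k$ in $\mathbb R^4$ such that*

$$|u_k|\asymp k^{-\sigma},\qquad0<s_{k,j}\asymp k^{-\sigma-2\tau},\qquad w_k=O(2^{-k}),$$

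*and, for every $k\ge1$,*

$$\nabla\phi(\hat\xi_k-\hat w_k)+\xi_k-\hat\xi_k=(0,0,-\nu_{k,1}s_{k,1},-\nu_{k,2}s_{k,2}),\qquad\nu_{k,j}\in[5,14].\tag{9}$$

*Moreover, $\sup_k(|\xi_k|+|w_k|)$ can be made arbitrarily small.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let
$$U(t)=t^{-\sigma}\exp\!\big(it^{1-\tau}/(1-\tau)\big),\qquad u_k=U(k)\ \ (k\ge1),\qquad u_0=u_1.$$
Since $1+\tau\ge3\tau$, differentiation gives
$$U'=O(t^{-\sigma-\tau}),\qquad U''=-t^{-2\tau}U+O(t^{-\sigma-3\tau}),\qquad U'''=O(t^{-\sigma-3\tau}).$$
Therefore

$$\begin{aligned}\hat u_k-u_k&=-(u_k-2u_{k-1}+u_{k-2})-(1-\theta_{k-1})(u_{k-1}-u_{k-2})\\&=k^{-2\tau}u_k+O(k^{-\sigma-3\tau}).\end{aligned}$$

As $|u_k|^{2q}=k^{-2\tau}$, we get, for large $k$,

$$\hat u_k-u_k=|\hat u_k|^{2q}\hat u_k+e_k,\qquad|e_k|\le C_0|\hat u_k|^{3q+1},$$

with $C_0$ depending only on $\sigma$ and $\tau$.

Apply Lemma 3.1 with this $C_0$. For large $k$, let $\hat s_k$ be the point that part (b) supplies for $(\hat u_k,e_k)$. For the remaining $k$, put $\hat s_k=(1,1)$. Define $s_k$ by (8); its entries are positive. For large $k$, the first two equations of (9) hold with $\hat w_k=0$.

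Fix $j$, and write $\lambda_k=\hat s_{k,j}/\psi(\hat u_k)$ and $\bar\lambda_k=s_{k,j}/\psi(\hat u_k)$. Since $\psi(\hat u_k)\sim Bk^{-\sigma-2\tau}$, formula (8) gives

$$\bar\lambda_k=(\tfrac12+o(1))\lambda_{k+1}+(\tfrac12+o(1))\bar\lambda_{k-1}.$$

So $\bar\lambda_k$ is bounded, and its limit points lie in $[0.01,0.02]$. By Lemma 3.1(b), the remaining equations of (9) hold for large $k$ with

$$\nu_{k,j}=\frac{\frac18+\frac78\lambda_k+\varepsilon_k}{\bar\lambda_k}-1,\qquad|\varepsilon_k|\le10^{-3}.$$

The limit points of this expression lie in $[5.6,13.4]$. Thus (9) holds with $\hat w_k=0$ for all $k\ge K$, for some $K$.

For $k<K$, set $\nu_{k,j}=10$ and use the surjectivity of $\nabla\phi$ to choose $\hat w_k$ satisfying (9). Define $w_k$ by (8). Since $\theta_k/(1+\theta_k)\le\frac12$, we have $w_k=O(2^{-k})$.

Finally, multiply all the sequences by a small $\varepsilon>0$ and replace $\phi$ by $\varepsilon^2\phi(\cdot/\varepsilon)$. This preserves (9) and property (a), with a different $c$. $\square$

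It remains to find constraints whose residuals can move $s$. A chain of $2\times2$ blocks, as in the classical examples of large singularity degree [11], does this with a residual of size only $|s|^{2^{d+1}}$.

**Theorem 3.1.** *For each integer $d\ge-1$ there is a bounded spectrahedron $\Omega_d$, with surjective constraint map, that has the following property. Let $0<\beta\le3$, $\alpha=2^d\beta$ and $\varepsilon>0$. Then there are a convex $f$ with $\frac12$-Lipschitz gradient and a run of Algorithm 1 with $\mathcal H=\mathcal I$ such that:*

1. *the problem has type $d$ and has Lagrange multipliers;*
2. *$\|r_k\|=O(k^{-\alpha})$ and $\pi_k=O(k^{-\beta})$, and if $d\ge0$ then $\pi_k<0$ for large $k$;*
3. *for some $c>0$ and all large $k$,*

$$\min\{\operatorname{err}(x_k),\ f(x_k)-f_*\}\ge\begin{cases}c\,k^{1-\beta},&2<\beta\le3,\\ c\,k^{-\beta/2-\varepsilon},&0<\beta\le2.\end{cases}$$

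*The set $\Omega_{-1}$ consists of the correlation matrices of order 6. For $d\ge0$, the matrices in $\Omega_d$ have order $4d+10$.*

*Proof.* If $\beta>2$, take $\tau=\frac12$ and $\sigma=\beta/2-1$. Otherwise take $\sigma=\min\{\varepsilon,\beta/6\}$ and $\tau=(\beta/2-\sigma)/2$. In both cases $0<\sigma\le\tau\le\frac12$ and $\sigma+2\tau=\beta/2$. Apply Lemma 3.2, with the sequences scaled to be small.

All our problems include the constraints $x_{ii}=1$ for $i\le4$ and use the orthonormal coordinates

$$u(x)=\sqrt2\,(x_{12},x_{13}),\qquad w(x)=(x_{ii}-1)_{i\le4}.$$

We choose $x_k$ with $u(x_k)=u_k$ and $w(x_k)=w_k$. Entries not specified below are zero. By smallness, the leading $4\times4$ block of $x_k$ is positive definite.

*Type $-1$.* Let $n=6$ and $\mathcal A=\operatorname{diag}$, with $b$ the vector of ones. Every feasible point is nondegenerate. Put
$$s(x)=(x_{55}-1,x_{66}-1),\qquad f(x)=\phi\big((u(x),s(x))-w(x)\big),$$
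and choose $s(x_k)=s_k$. By (9), $g_k$ is diagonal. So (3) holds with $z_k=0$ and $p_k=\operatorname{diag}(g_k)$.

The residual consists of $w_k$ and $s_k$, so it is $O(k^{-\beta/2})$. The same bound holds for $p_k$ by (9) and the Lipschitz continuity of $\nabla\phi$, except for its first four entries, which are bounded. Hence $\pi_k=O(k^{-\beta})$. The identity matrix is optimal, with zero multipliers.

*Type $d\ge0$.* After the leading block, place two *chains* along the diagonal. Each consists of a scalar $\zeta$ and the blocks

$$X_i=\begin{pmatrix}\omega_i&\chi_i\\ \chi_i&\eta_i\end{pmatrix},\qquad i=0,\dots,d.$$

With the convention $\chi_{d+1}=0$, its constraints are

$$\omega_0+\zeta=1,\qquad\eta_0-\zeta-\chi_1=0,\qquad\omega_i=1,\quad\eta_i-\chi_{i+1}=0\quad(1\le i\le d).$$

Each constraint has a diagonal variable of its own, so $\mathcal A$ is surjective.

Treating both chains together, $d$ facial reduction steps force $\eta_d,\dots,\eta_1$ to vanish in turn. The resulting face has a feasible point in its relative interior: take a diagonal matrix with $\omega_0=\eta_0=\zeta=\frac12$. Hence the problem has type $d$. All diagonal entries are at most one on $\Omega_d$, so this set is bounded.

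Let $s_j(x)=\sqrt2\,\chi_0$ in chain $j$, and put

$$f(x)=\phi\big((u(x),s(x))-w(x)\big)+16\big(\zeta^{(1)}+\zeta^{(2)}\big).$$

The diagonal feasible point with $\zeta^{(1)}=\zeta^{(2)}=0$ is optimal, with $p_*=0$ and $z_*=\nabla f(x_*)\succeq0$.

In chain $j$ of $x_k$, set

$$\zeta=0,\qquad\omega_i=1,\qquad\chi_i=(s_{k,j}/\sqrt2)^{2^i},\qquad\eta_i=\chi_i^2\qquad(0\le i\le d).$$

Then $x_k\succeq0$. The only nonzero residual of the chain is $\eta_d\asymp k^{-2^d\beta}$, in the constraint containing $\eta_d$. Thus $\|r_k\|=O(k^{-\alpha})$.

We now verify (3). On the leading block $g_k$ is diagonal, so we take $z_k=0$ there, with bounded multipliers. Within a chain, let $\Delta$ denote an entry of $x_k-y_k$. By smallness, all $|\Delta|\le\frac13$ and $0<\chi_i\le\frac14$. By (9), the nonzero entries of $g_k$ in the chain are:

- $16$ at $\zeta$;
- $-\nu_{k,j}\chi_0$ in the off-diagonal positions of $X_0$;
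- $\Delta\chi_i$ in the off-diagonal positions of $X_i$, for $i\ge1$;
- $\Delta\eta_i$ at $\eta_i$.

Define

$$m_0=\nu_{k,j},\qquad m_i=\frac{m_{i-1}-\Delta\eta_{i-1}-2\Delta\chi_i}{2\chi_i}\quad(1\le i\le d).$$

By induction $m_i\ge5$, and $m_i\le m_{i-1}/\chi_i$ for $i\ge1$. Give the constraints containing $\omega_i$ and $\eta_i$ the multipliers $-m_i\chi_i^2$ and $\Delta\eta_i-m_i$, respectively. Take the blocks of $z_k$ to be

$$m_i\begin{pmatrix}\chi_i^2&-\chi_i\\-\chi_i&1\end{pmatrix}\ \text{ at }X_i,\qquad 16+m_0\chi_0^2+\Delta\eta_0-m_0\ \text{ at }\zeta .$$

The last number is positive because $m_0\le14$. Comparing entries gives $g_k=\mathcal A^*p_k+z_k$, and clearly $z_k\succeq0$ and $x_kz_k=0$.

The chain contributes $(\Delta\eta_d-m_d)\eta_d$ to $\pi_k$. This is at most $-4\eta_d$. It is also $O(k^{-\beta})$, since
$$m_d\chi_d^2\le m_{d-1}\chi_{d-1}^2\le\cdots\le14\chi_0^2.$$
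The leading block contributes $O(2^{-k})$. This proves assertion 2.

*The error.* In all cases $f_*=0$ and $\nabla f$ is $\frac12$-Lipschitz. A feasible $\tilde x$ has $w(\tilde x)=0$, and either $|u(\tilde x)|\ge|u_k|/2$ or $\|\tilde x-x_k\|\ge|u_k|/2$. Property (a) therefore gives

$$\operatorname{err}(x_k)\ge c'|u_k|^{2q+2}\asymp k^{-2\sigma-2\tau}.$$

Since $w_k=O(2^{-k})$, the same lower bound holds for $f(x_k)=\phi(\xi_k-w_k)$. Finally, $2\sigma+2\tau$ equals $\beta-1$ when $\beta>2$, and is at most $\beta/2+\varepsilon$ otherwise. $\square$

**Remark 3.1.** For $d\ge1$ and $3<\alpha<3\cdot2^d$, these runs satisfy (5) with $\xi_k=\epsilon_k=0$ and summable $\mu_k$. They also satisfy the remaining requirement of [8], that $|\pi_k|$ be bounded. Yet the $O(1/k^2)$ rate fails. Slater's condition in Proposition 2.1 therefore cannot be weakened to the existence of multipliers.

**Remark 3.2.** The lower bounds concern what a residual tolerance guarantees. We do not claim that a particular inner solver produces these residuals. Our objectives are not quadratic, and we do not know whether a fixed quadratic SDP can attain the same exponents. We also leave open whether the logarithm at $\beta=3$ is necessary, and whether the loss $k^{-\varepsilon}$ for $\beta\le2$ can be removed.

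## 4 Examples

### 4.1 Example 1

Let $\Omega$ be the set of correlation matrices. Every feasible point is nondegenerate, so the problem has type $-1$ for every objective. This includes the $H$-weighted nearest correlation matrix problem of [8]. The congruence in Lemma 2.3 is the usual rescaling

$$\tilde x_k=D_k^{-1/2}x_kD_k^{-1/2},\qquad D_k=\operatorname{Diag}(\operatorname{diag}x_k).$$

Under (2), residuals of order $k^{-1.55}$ already give correlation matrices with $f(\tilde x_k)-f_*=O(1/k^2)$. This exponent is half the one used in [8], and the residual may be much larger than the final objective error.

### 4.2 Example 2

Condition (4) cannot be omitted, even for a linear objective. Consider

$$\min\{x_{22}:\ x_{11}=0,\ x_{12}=0,\ x_{22}+x_{33}=2,\ x\in\mathcal S^3_+\}.$$

The feasible set is bounded, the singularity degree is one, multipliers exist, and $f_*=0$. For any positive sequence $\varepsilon_k\to0$, let

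$$x_k=\begin{pmatrix}\varepsilon_k^2&\varepsilon_k&0\\ \varepsilon_k&1&0\\0&0&1\end{pmatrix},\qquad z_k=\begin{pmatrix}\varepsilon_k^{-2}&-\varepsilon_k^{-1}&0\\-\varepsilon_k^{-1}&1&0\\0&0&0\end{pmatrix}.$$

With $\mathcal H=\mathcal I$, the matrix $g_k-z_k$ is supported on the entries $(1,1)$, $(1,2)$ and $(2,1)$. So (3) holds, with zero multiplier on the third constraint.

The residual is $O(\varepsilon_k)$ and can meet any prescribed positive tolerances. The gap $\pi_k=\langle g_k,x_k\rangle$ tends to one, so it is bounded as required in [8]. Nevertheless $f(x_k)-f_*=1$ and $\operatorname{err}(x_k)\ge\frac34$ for every $k$.
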